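# A Square-Root Law for Private Learning with Black-Box Polynomial Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Jain & Thakurta (2013) gave two ways to release a differentially private predictor when features are reachable only through a kernel oracle. One uses public test points, and the other searches a net of exponential size. We ask how far these costs can be reduced when the kernel is an unknown polynomial of degree $k$ on the unit ball of $\mathbb R^d$. The feature dimension is then $N=\binom{d+k}{k}$. The oracle returns exact real numbers, and we count the distinct points at which it is called.

Suppose that $k\to\infty$, $k=o(d)$, the margin $\gamma$ is at least inverse polynomial in $d$, and the sample size $n$ is a sufficiently large polynomial in $d$. We prove that with fewer than $c/\gamma^2$ public points, $(1,n^{-2})$-private learning needs $N^{1/2-o(1)}$ oracle points. We also prove that $N^{1/2+o(1)}$ suffice with no public data, although our algorithm is not time-efficient. With $C/\gamma^2$ public points, the method of Jain & Thakurta needs only $O(n)$.

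## 1. Introduction

A kernel method learns in a huge feature space from a small Gram matrix. Without privacy, it evaluates the kernel only at the $n$ training points and the test point. The resulting predictor lists training points, so it cannot be published when those points are sensitive.

Jain & Thakurta (2013) proposed three models that work around this difficulty. In the first, a trusted learner answers each test query itself. The other two release a predictor. The *semi-interactive* learner expresses it through $m$ public test points, and pays an error term of order $m^{-1/2}$. The *non-interactive* learner needs no public points, but evaluates the kernel on a net of the whole input space. They left open whether either cost is necessary.

Polynomial kernels are a natural test case, and are among that paper's motivating examples. They also seem favorable to the learner. A polynomial cannot vanish outside a small hidden region, so exact evaluations at arbitrary points carry information about the entire domain. Interpolation recovers the kernel from $N$ points. The question is where private learning lies between $n$ and $N$.

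We show that, in the parameter range of the abstract, it lies at $\sqrt N$. Both bounds come from one property of positive semidefiniteness. A bounded kernel can contain random clutter of variance $1/R$ per entry, and such clutter hides structure from about $N/R$ probes. But clutter of that size is concentrated in about $R$ directions, so about $R$ landmarks remove it. The two costs balance at $R=\sqrt N$.

### 1.1. Contributions

**Semi-interactive:** Let $\epsilon\le1$ and $\delta\le1/(300n)$. We show that a black-box scheme using fewer than about $\sqrt N/(2^{O(k)}(n+m)^2)$ points cannot learn at margin of order $m^{-1/2}$. Theorem 4 gives the exact condition. Below that budget, the $m^{-1/2}$ term of Jain & Thakurta is optimal. The bound is unconditional and allows any form of predictor.

**Non-interactive:** We give a private algorithm that approximates the non-private predictor on the whole ball, given a sample size nearly linear in $d$. Besides the training set, it uses $3^k\sqrt N$ points, up to polynomial factors in $d$ and the accuracy and privacy parameters (Theorems 7 and 8). For general feature maps with polynomial Lipschitz constant and polynomial sample sizes, we show that $d^{\Omega(d)}$ kernel evaluations are necessary (Corollary 6).

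## 2. Related work

Chaudhuri et al. (2011) and Rubinstein et al. (2009) handle translation-invariant kernels through explicit random features. Once explicit features are available, dimension-independent private learning needs no public data (Jain & Thakurta, 2014; Arora et al., 2022). Small explicit sketches exist for the particular kernel $\langle \mathbf x,\mathbf x'\rangle^k$ (Ahle et al., 2020). Our lower bound shows that such methods have no black-box extension to all polynomial kernels.

Hall et al. (2013) add a Gaussian process to the predictor, without bounding the cost of describing the result. Balog et al. (2018) add noise in the span of data-independent landmarks, and we use this step too. Ullah et al. (2024) prove matching bounds on the number of public unlabeled points when features are explicit and the output is constrained. Our lower bound places no constraint on the output.

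The closest impossibility result is due to Balcan et al. (2006). They show that an arbitrary black-box kernel cannot be converted efficiently into explicit features without samples from the data distribution. Their kernel is constant outside a hidden set, and we borrow the idea of hiding the data in this way. Two further obstacles arise here. A low-degree kernel leaks the hidden set everywhere, and our learner holds samples from that set. Our use of privacy against the second obstacle follows the tracing arguments of Dwork et al. (2009). Cesa-Bianchi et al. (2015) study the different question of how much of the training Gram matrix a non-private learner must read.

Planted spikes and Wishart matrices appear in the matrix-vector query lower bounds of Simchowitz et al. (2018) and Braverman et al. (2020). Our main tool, Lemma 9, treats two parties who see overlapping blocks of one matrix.

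Our algorithm deflates first and samples afterwards, as do control functionals (Oates et al., 2017) and Hutch++ (Meyer et al., 2021). The deflation estimate is a standard Nyström argument (Rudi et al., 2015). The outer loop is adapted from Algorithm 3 of Jain & Thakurta.

## 3. Preliminaries

**Privacy:** Datasets are *neighbors* if they differ in one entry.

**Definition 1** (Dwork et al., 2006). *An algorithm $\mathcal A$ is $(\epsilon,\delta)$-differentially private if $\Pr[\mathcal A(\mathcal G)\in\mathcal O]\le e^\epsilon\Pr[\mathcal A(\mathcal G')\in\mathcal O]+\delta$ for all neighbors $\mathcal G,\mathcal G'$ and all events $\mathcal O$.*

**Polynomial kernels:** Let $\mathcal X$ be the unit ball of $\mathbb R^d$. Let $\mathcal K_{d,k}$ be the set of positive semidefinite kernels on $\mathcal X$ that are polynomials of degree at most $k$ in each argument and satisfy $K(\mathbf x,\mathbf x)\le1$. Each has a feature map $\phi:\mathcal X\to\mathbb R^N$ whose coordinates are polynomials of degree at most $k$.

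For a convex 1-Lipschitz loss $\ell$, put

$$\mathbf w^*=\arg\min_{\|\mathbf w\|\le1}\ \frac1n\sum_{i=1}^n\ell(\langle\mathbf w,\phi(\mathbf x_i)\rangle;y_i)+\frac\lambda2\|\mathbf w\|^2. \tag{1}$$

This vector lies in the span of the $\phi(\mathbf x_i)$. By strong convexity, it moves by at most $2/(\lambda n)$ between neighbors (Jain & Thakurta, 2013, Eq. (3); the proof is unaffected by the constraint).

**Standard facts:**

* **F1** (Kellogg, 1928). A real polynomial $p$ of degree at most $k$ satisfies $\sup_{\mathcal X}\|\nabla p\|\le k^2\sup_{\mathcal X}|p|$. Fix a $1/(2k^2)$-net $\mathcal S\subset\mathcal X$ with $|\mathcal S|\le(5k^2)^d$. It follows that $\sup_{\mathcal X}\|p\|\le2\max_{\mathcal S}\|p\|$, also for vector-valued $p$, and that $\phi$ is $k^2$-Lipschitz.
* **F2** (Beckner, 1992). Under the uniform probability measure on a sphere, polynomials of degree at most $k$ satisfy $\|p\|_4\le3^{k/2}\|p\|_2$.
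* **F3** (Davidson & Szarek, 2001). An $R\times r$ standard Gaussian matrix has least singular value below $\sqrt R-\sqrt r-t$ with probability at most $e^{-t^2/2}$. The same bound applies to the event that a standard Gaussian vector in $\mathbb R^R$ has norm above $\sqrt R+t$.
* **F4** (Tropp, 2012). Consider a sum of independent positive semidefinite $N\times N$ matrices, each of norm at most $b$. If the sum has mean $I$, then it is at least $I/2$ except with probability $Ne^{-1/(8b)}$.
* **F5** (Bun & Steinke, 2016). Fix two datasets. Suppose $B$ adaptive steps each have likelihood ratio within $e^{\pm\epsilon_0}$, and one more step adds $\mathcal N(0,\sigma^2I)$ to vectors at distance at most $\Delta$. Put $\rho=B\epsilon_0^2/2+\Delta^2/(2\sigma^2)$. Then for every $\delta'\in(0,1)$, the outputs satisfy the inequality of Definition 1 with parameters $(\rho+2\sqrt{\rho\ln(1/\delta')},\delta')$.

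## 4. Problem Formulation

A *scheme* consists of two randomized procedures. Both know $d$ and $k$, and both have an oracle that returns exact values of an otherwise unknown $K\in\mathcal K_{d,k}$.

The *learner* receives a training set $\mathcal G\in(\mathcal X\times\{\pm1\})^n$ and $m$ public unlabeled points, and releases a message $h$. The *user* receives $h$ and a test point $\mathbf z$, and outputs a real number $\hat y$. The scheme is private if $h$ is differentially private in $\mathcal G$ for every kernel in $\mathcal K_{d,k}$ and all public points. The learner's oracle calls are not published. The case $m=0$ is the non-interactive model.

**Definition 2** (Budget). *A scheme has budget $M$ if the learner's oracle calls involve at most $M$ distinct points, and so do the user's calls for each prediction.*

Thus $M$ is the side length of the Gram matrix that each party may inspect. The points may be chosen adaptively anywhere in $\mathcal X$, and all other computation is free. A scheme making $Q$ kernel evaluations has budget at most $2Q$.

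A distribution $\mathcal P$ has *margin* $\gamma$ if some unit vector $\mathbf w$ satisfies $y\langle\mathbf w,\phi(\mathbf x)\rangle\ge\gamma$ almost surely. The *error* of a scheme is $\Pr[y\hat y\le0]$, where the training set, the public points and the test example $(\mathbf z,y)$ are drawn independently from $\mathcal P$.

Let $M^*$ be the least budget of a private scheme with error at most $1/5$ on every $K\in\mathcal K_{d,k}$ and every $\mathcal P$ of margin $\gamma$.

**Theorem 3** (Square-root law). *Let $d\to\infty$ with $k\to\infty$ and $k=o(d)$. Let $\gamma\le1/50$, $d^2\gamma^{-3}\le n\le d^{O(1)}$, $\epsilon=1$ and $\delta=n^{-2}$.*

*(a) If $m+1\le(50\gamma)^{-2}$, then $M^*=N^{1/2\pm o(1)}$.*

*(b) If $m\ge C\gamma^{-2}$, for an absolute constant $C$, then $M^*\le2n$ for large $d$.*

Part (b) follows from the analysis of Jain & Thakurta and is included for contrast. Part (a) combines the next two sections. See Appendix C for the proof.

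## 5. Semi-interactive Model: A Lower Bound

Put

$$D=2\binom{\lfloor d/2\rfloor+k-1}{k}.$$

For $k\le d$ we have $N/2^{O(k)}\le D\le 2N$.

**Theorem 4** (Lower bound). *There is an absolute constant $c>0$ with the following property. Let $d\ge2$, $k,n,M\ge1$, $m\ge0$, $\epsilon\le1$ and $\delta\le1/(300n)$. Suppose an $(\epsilon,\delta)$-private scheme has budget $M$, where*

$$M+d\ln(2k)\le \frac{c\sqrt D}{(n+m)^2}. \tag{2}$$

*Then its error is at least $2/5$ for some $K\in\mathcal K_{d,k}$ and some distribution of margin $1/(50\sqrt{m+1})$. This holds even if the public points come with labels.*

**Main Idea:** We plant random points in about $25m$ groups, and give each group one feature that equals the label on its points. Most groups contain no public point.

This alone does not work. The feature of a group has size about $D^{-1/2}$ at a random landmark, and an exact oracle lets both parties read it there. We therefore add a Wishart mask of rank about $M$, which is too large to cancel within the budget.

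The mask keeps the learner's queries nearly orthogonal to the test point. Together with privacy, it keeps the user's queries nearly orthogonal to the rest of the test point's group. The test label affects only the interaction between these two directions, so neither party sees it. See Appendix A for the proof.

**Corollary 5** (Public points). *In the setting of Theorem 4, put $\gamma=1/(50\sqrt{m+1})$, $\ell(u;y)=\max(0,\gamma-yu)$ and $\lambda=\gamma/20$. Assume $n\ge600\gamma^{-2}$. On the hard instance, the expected test loss of the scheme exceeds that of $\mathbf w^*$ by at least $0.3\gamma=\Omega((m+1)^{-1/2})$.*

**Corollary 6** (Lipschitz feature maps). *Let $n,m\le d^{O(1)}$, with $\epsilon,\delta$ as in Theorem 4. Suppose a private scheme has error below $2/5$ at margin $1/(50\sqrt{m+1})$, for every $d^4$-Lipschitz feature map of norm at most one on $\mathcal X$. Then it makes $d^{\Omega(d)}$ kernel evaluations.*

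With polynomially bounded parameters, the net in Algorithm 3 of Jain & Thakurta has $d^{O(d)}$ points. Its size is therefore optimal up to the constant in the exponent.

## 6. Non-interactive Model: A Matching Algorithm

**Main Algorithmic Idea:** Random landmarks span the directions in which the features have large variance. We release the component of $\mathbf w^*$ in that span with Gaussian noise.

The remaining component defines a polynomial with small mean square. Monte Carlo integration against a known reproducing kernel then estimates it at every net point, *without calling the oracle there*. So we can search the net while paying only for the points we select.

For $\alpha,\epsilon\in(0,1]$ and $\delta\in(0,1/2]$, set

$$B=\lceil\alpha^{-2}\rceil,\qquad H=\Big\lceil\ln\frac{8(5k^2)^{2d}NB}{\delta}\Big\rceil,\qquad \Delta=\frac{\epsilon\alpha^2}{20H\sqrt{\ln(2/\delta)}},\qquad M_0=\Big\lceil\frac{12\cdot3^k\sqrt N}{\Delta}\Big\rceil.$$

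Note that $H=O(d\ln(2k)+\ln(1/(\alpha\delta)))$.

Let $\mu$ be the uniform measure on the unit sphere of $\mathbb R^{d+1}$. For a point $\omega$ of this sphere, $\phi(\omega)$ means $\phi$ at the first $d$ coordinates of $\omega$.

The polynomials of degree at most $k$ form a rotation-invariant subspace of $L_2(\mu)$ of dimension at most $2N$. By invariance, the diagonal of its reproducing kernel equals its dimension. Let $Z_{\mathbf x}$ be this kernel at the point $(\mathbf x,\sqrt{1-\|\mathbf x\|^2})$. Every polynomial $p$ of degree at most $k$ on $\mathcal X$ then satisfies

$$p(\mathbf x)=\mathbb E_\mu[Z_{\mathbf x}\,p],\qquad \mathbb E_\mu Z_{\mathbf x}^2\le2N. \tag{3}$$

**Algorithm 1: Deflated Net Search**

*Require:* the solution $\mathbf w^*$ of (1), the kernel oracle, and $\alpha,\epsilon,\delta$.

1. Draw $HM_0$ landmarks from $\mu$. Let $\Pi$ project onto the span of their features, and put $\phi'=(I-\Pi)\phi$.
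2. Draw $8H+1$ blocks of $M_0$ probes from $\mu$. Define $\mathrm{Est}(\mathbf v,\mathbf x)$ as the median, over blocks, of the block average of $Z_{\mathbf x}(\omega)\langle\mathbf v,\phi'(\omega)\rangle$.
3. For $t=1,\dots,B$, put $\mathbf w_t=B^{-1/2}\sum_{\tau<t}b_\tau\phi'(\mathbf z_\tau)$ and
$$\widehat F_t(\mathbf x)=\mathrm{Est}(\mathbf w^*,\mathbf x)-B^{-1/2}\sum_{\tau<t}b_\tau\,\mathrm{Est}(\phi(\mathbf z_\tau),\mathbf x).$$
Draw $(b_t,\mathbf z_t)\in\{\pm1\}\times\mathcal S$ with probability proportional to $\exp(Hb_t\widehat F_t(\mathbf z_t)/\alpha)$.
4. Draw a standard Gaussian $\mathbf g$ in the range of $\Pi$, and put $\mathbf u=\Pi\mathbf w^*+\alpha H^{-1/2}\mathbf g$.
5. Release the landmarks, the pairs $(b_t,\mathbf z_t)$, and the coordinates of $\mathbf u$ in an orthonormal basis computed from the landmarks alone. The user predicts with $\widehat{\mathbf w}=\mathbf u+\frac1B\sum_t\mathbf w_t$.

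**Theorem 7** (Privacy guarantee). *If $K\in\mathcal K_{d,k}$ and $n\ge2/(\lambda\Delta)$, then Algorithm 1 is $(\epsilon,\delta)$-differentially private.*

**Theorem 8** (Error and budget). *For every $K\in\mathcal K_{d,k}$ and every training set, with probability at least $1-\delta$,*

$$\sup_{\mathbf z\in\mathcal X}|\langle\widehat{\mathbf w}-\mathbf w^*,\phi(\mathbf z)\rangle|\le12\alpha.$$

*The budget is $n+O\big(3^k\sqrt N\,H^2\sqrt{\ln(2/\delta)}/(\epsilon\alpha^2)\big)$.*

See Appendix B for both proofs.

## 7. Discussion

Theorem 3 determines the size of the Gram matrix. For the number of individual kernel evaluations, it leaves a gap between $N^{1/2-o(1)}$ and $N^{1+o(1)}$. Algorithm 1 also spends exponential time outside the oracle. Finally, the lower bound concerns schemes that must work for every kernel in $\mathcal K_{d,k}$, so it does not restrict methods designed for one known kernel.

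## References

Ahle, T., Kapralov, M., Knudsen, J., Pagh, R., Velingker, A., Woodruff, D., and Zandieh, A. Oblivious sketching of high-degree polynomial kernels. In *SODA*, 2020.

Arora, R., Bassily, R., Guzmán, C., Menart, M., and Ullah, E. Differentially private generalized linear models revisited. In *NeurIPS*, 2022.

Balcan, M.-F., Blum, A., and Vempala, S. Kernels as features: On kernels, margins, and low-dimensional mappings. *Machine Learning*, 65, 2006.

Balog, M., Tolstikhin, I., and Schölkopf, B. Differentially private database release via kernel mean embeddings. In *ICML*, 2018.

Beckner, W. Sobolev inequalities, the Poisson semigroup, and analysis on the sphere $S^n$. *PNAS*, 89, 1992.

Braverman, M., Hazan, E., Simchowitz, M., and Woodworth, B. The gradient complexity of linear regression. In *COLT*, 2020.

Bun, M. and Steinke, T. Concentrated differential privacy: Simplifications, extensions, and lower bounds. In *TCC*, 2016.

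Cesa-Bianchi, N., Mansour, Y., and Shamir, O. On the complexity of learning with kernels. In *COLT*, 2015.

Chaudhuri, K., Monteleoni, C., and Sarwate, A. Differentially private empirical risk minimization. *JMLR*, 12, 2011.

Davidson, K. and Szarek, S. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

Dwork, C., Kenthapadi, K., McSherry, F., Mironov, I., and Naor, M. Our data, ourselves: Privacy via distributed noise generation. In *EUROCRYPT*, 2006.

Dwork, C., Naor, M., Reingold, O., Rothblum, G., and Vadhan, S. On the complexity of differentially private data release. In *STOC*, 2009.

Hall, R., Rinaldo, A., and Wasserman, L. Differential privacy for functions and functional data. *JMLR*, 14, 2013.

Jain, P. and Thakurta, A. Differentially private learning with kernels. In *ICML*, 2013.

Jain, P. and Thakurta, A. (Near) dimension independent risk bounds for differentially private learning. In *ICML*, 2014.

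Kellogg, O. D. On bounded polynomials in several variables. *Mathematische Zeitschrift*, 27, 1928.

Meyer, R., Musco, C., Musco, C., and Woodruff, D. Hutch++: Optimal stochastic trace estimation. In *SOSA*, 2021.

Oates, C., Girolami, M., and Chopin, N. Control functionals for Monte Carlo integration. *JRSS B*, 79, 2017.

Rubinstein, B., Bartlett, P., Huang, L., and Taft, N. Learning in a large function space: Privacy-preserving mechanisms for SVM learning. arXiv:0911.5708, 2009.

Rudi, A., Camoriano, R., and Rosasco, L. Less is more: Nyström computational regularization. In *NIPS*, 2015.

Simchowitz, M., El Alaoui, A., and Recht, B. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. In *STOC*, 2018.

Tropp, J. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 2012.

Ullah, E., Menart, M., Bassily, R., Guzmán, C., and Arora, R. Public-data assisted private stochastic optimization: Power and limitations. arXiv:2403.03856, 2024.

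## A. Semi-interactive Model

We extend every procedure to arbitrary sequences of oracle answers, cutting it off when its budget is spent. We write $P_V$ for the orthogonal projection onto $V$.

### A.1. Masking Lemma

A *two-phase experiment* on a symmetric $D\times D$ matrix $A$ submits at most $r\le D$ vectors in total. After each submission it learns $\mathbf v^\top A\mathbf v'$ for all $\mathbf v,\mathbf v'$ submitted so far *in the current phase*. It may be randomized and adaptive, and it remembers the first phase during the second. Let $V_1,V_2$ be the spans of the vectors submitted in the two phases.

**Lemma 9.** *Let $W=G^\top G/R$, where $G$ is an $R\times D$ standard Gaussian matrix and $R\ge16r$. Fix a symmetric matrix $A_0$ and vectors $\mathbf a,\mathbf b$, and put $E=\mathbf a\mathbf b^\top+\mathbf b\mathbf a^\top$. Suppose that, whatever answers the experiment receives, $\|P_{V_1}\mathbf b\|\le\eta_1$ and $\|P_{V_2}\mathbf a\|\le\eta_2$.*

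*Let $\mathbb P_\pm$ be the law of its transcript on $W+A_0\pm E$, and put*

$$\kappa=16R\,(\|\mathbf a\|\eta_1+\|\mathbf b\|\eta_2)^2+e^{-R/32}.$$

*Then $\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le\sqrt{2\kappa}$. Moreover, $\mathbb P_+(\mathcal E)\le2\mathbb P_-(\mathcal E)+4\kappa$ for every event $\mathcal E$.*

*Proof.* We show that the Hellinger affinity of $\mathbb P_+$ and $\mathbb P_-$ is at least $1-\kappa$. This gives the first claim. It also gives $(\sqrt{\mathbb P_+(\mathcal E)}-\sqrt{\mathbb P_-(\mathcal E)})^2\le2\kappa$, which implies the second.

We may fix the experiment's coins and assume $\kappa<1$. Consider the three matrices $W+A_0+\theta E$, for $\theta\in\{-1,0,1\}$.

*A small equivalent shift.* Define

$$E'=E-\big[(\mathbf a-P_{V_2}\mathbf a)(\mathbf b-P_{V_1}\mathbf b)^\top+(\mathbf b-P_{V_1}\mathbf b)(\mathbf a-P_{V_2}\mathbf a)^\top\big].$$

The bracket vanishes as a bilinear form on $V_1\times V_1$ and on $V_2\times V_2$. So $E'$ and $E$ agree on everything observed. Also, $E'$ equals $\mathbf a(P_{V_1}\mathbf b)^\top+(P_{V_2}\mathbf a)(\mathbf b-P_{V_1}\mathbf b)^\top$ plus its transpose. Hence

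$$\|E'\|_F\le\beta:=2(\|\mathbf a\|\eta_1+\|\mathbf b\|\eta_2).$$

*The law of the mask.* Apply Gram–Schmidt to all submitted vectors in order. At the end, pad the result to an orthonormal family $\mathbf e_1,\dots,\mathbf e_r$. Each $\mathbf e_i$ is determined by $G\mathbf e_1,\dots,G\mathbf e_{i-1}$ and is orthogonal to its predecessors. Therefore the $G\mathbf e_i$ are independent standard Gaussian vectors.

So for every $\theta$, the matrix $X=(\mathbf e_i^\top W\mathbf e_j)_{i,j}$ has the Wishart density

$$\pi(X)\propto(\det X)^{(R-r-1)/2}\,e^{-R\,\mathrm{tr}X/2}\,\mathbf 1[X\succ0].$$

By F3, $X\succeq I/4$ except with probability $e^{-R/32}$.

*The law of the transcript.* Each answer is a linear functional of the queried matrix. Delete from the transcript $\tau$ every answer whose functional is a combination of earlier ones, since its value is already determined. The transcript determines $V_1$, $V_2$ and the $\mathbf e_i$.

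For $\theta=0$, the symmetric matrices $X$ that produce $\tau$ form an affine subspace $\mathcal A_\tau$. It is cut out by one linear equation per answer, whose coefficients depend only on earlier answers. Applying Fubini's theorem one answer at a time gives a measure $\nu$ on transcripts such that

$$\int\chi(X)\,dX=\int\!\!\int_{\mathcal A_\tau}\chi(X)\,dX\,d\nu(\tau)\qquad\text{for all measurable }\chi\ge0. \tag{4}$$

Changing $\theta$ changes only the constant terms of these equations. It therefore leaves $\nu$ unchanged and replaces $\mathcal A_\tau$ by $\mathcal A_\tau-\theta E_\tau$, where $E_\tau=(\mathbf e_i^\top E'\mathbf e_j)_{i,j}$. Thus $\tau$ has $\nu$-density $\int_{\mathcal A_\tau}\pi(X-\theta E_\tau)\,dX$. By Cauchy–Schwarz, the affinity is at least

$$\int\!\!\int_{\mathcal A_\tau}\sqrt{\pi(X-E_\tau)\,\pi(X+E_\tau)}\;dX\,d\nu(\tau). \tag{5}$$

*Cancellation.* Suppose $X\succeq I/4$, and put $Y=X^{-1/2}E_\tau X^{-1/2}$. Then $\|Y\|_F\le4\beta<1$. The trace terms in (5) cancel, so the integrand equals

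$$\pi(X)\det(I-Y^2)^{(R-r-1)/4}\ \ge\ \pi(X)(1-16\beta^2)^{R/4}\ \ge\ \pi(X)(1-4R\beta^2).$$

By (4), the expression (5) is at least $(1-4R\beta^2)(1-e^{-R/32})\ge1-\kappa$. □

### A.2. The Hard Instance

Put $d'=\lfloor d/2\rfloor$, and read the first $2d'$ coordinates of $\mathbf x$ as a vector in $\mathbb C^{d'}$. Write $D_j=\binom{d'+j-1}{j}$. Let $\psi(\mathbf x)=\mathbf x^{\otimes k}$, viewed in the space of symmetric tensors as a real vector of dimension $D=2D_k$. The map $\psi$ is a real polynomial of degree $k$, and

$$\langle\psi(\mathbf x),\psi(\mathbf x')\rangle=\mathrm{Re}\,\langle\mathbf x,\mathbf x'\rangle_{\mathbb C}^k.$$

Let $\mathbf u$ be uniform on the unit sphere of $\mathbb C^{d'}$. Schur's lemma and invariance under phases give

$$\mathbb E\,\psi(\mathbf u)\psi(\mathbf u)^\top=I/D,\qquad \mathbb E\,|\langle\mathbf u,\mathbf x\rangle_{\mathbb C}|^{2j}=1/D_j\quad\text{for unit }\mathbf x\in\mathbb C^{d'}. \tag{6}$$

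Let $q=25m+1$, and let $s$ be a multiple of $q$ between $100(n+m)$ and $200(n+m)$. Put $\xi=10^{-6}$ and $R=\lceil C_0(M+d\ln(2k))\rceil$. Choose the absolute constant $C_0$ large, and then $c$ in (2) small. Since $s\le D\le2(2k)^d$, we can ensure that

$$R\ge32M,\quad R\ge d,\quad Rs^2\le\xi\sqrt D,\quad se^{-R/32}\le\xi,\quad (5k^2)^de^{-R/2}\le\xi. \tag{7}$$

Independently, draw uniform unit vectors $\mathbf u_1,\dots,\mathbf u_s\in\mathbb C^{d'}$, uniform signs $y_1,\dots,y_s$, and a matrix $W$ as in Lemma 9. Write $\psi_j=\psi(\mathbf u_j)$. Split $\{1,\dots,s\}$ into equal groups $I_1,\dots,I_q$, and set

$$\mathbf f_a=\sum_{j\in I_a}y_j\psi_j,\qquad A=W+\sum_{a=1}^q\mathbf f_a\mathbf f_a^\top,\qquad K(\mathbf x,\mathbf x')=\tfrac1{25}\,\psi(\mathbf x)^\top A\,\psi(\mathbf x').$$

Let $\mathcal P$ be uniform on the pairs $(\mathbf u_j,y_j)$. Let $\mathcal L$ be the event that $K\in\mathcal K_{d,k}$ and $\mathcal P$ has margin $1/(50\sqrt{m+1})$.

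**Lemma 10.** $\Pr[\mathcal L]\ge1-6\xi$.

*Proof.* A feature map for $K$ is

$$\mathbf x\mapsto\tfrac15\big(R^{-1/2}G\psi(\mathbf x),\ \langle\mathbf f_1,\psi(\mathbf x)\rangle,\dots,\langle\mathbf f_q,\psi(\mathbf x)\rangle\big).$$

By F3 and (7), $\|G\psi(\mathbf x)\|\le2\sqrt R$ on $\mathcal S$ except with probability $\xi$. By F1, it is then at most $4\sqrt R$ on $\mathcal X$.

Let $l=\lfloor k/2\rfloor$, and let $\Gamma$ be the complex Gram matrix of the tensors $\mathbf u_j^{\otimes l}$. For $\mathbf x\in\mathcal X$,

$$\sum_a|\langle\mathbf f_a,\psi(\mathbf x)\rangle|\le\sum_j|\langle\mathbf u_j,\mathbf x\rangle_{\mathbb C}|^{2l}\le\|\Gamma\|.$$

Since $D_{i+j}\le D_iD_j$, we have $D\le dD_l^2$. By (6) and (7), $\mathbb E\|\Gamma-I\|_F^2\le s^2/D_l\le\xi$. So $\|\Gamma\|\le2$ except with probability $\xi$. When both bounds hold, $K(\mathbf x,\mathbf x)\le(16+4)/25<1$.

For $j\in I_a$, the variable $y_j\langle\mathbf f_a,\psi_j\rangle-1$ has second moment at most $s/D$. So all these variables exceed $-1/2$, except with probability $4s^2/D\le4\xi$. The unit vector $(\mathbf 0,q^{-1/2},\dots,q^{-1/2})$ then has margin at least $1/(10\sqrt q)\ge1/(50\sqrt{m+1})$. □

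### A.3. Unseen Points Stay Hidden

Put $\eta^2=1/(s\sqrt D)$.

**Lemma 11.** *Fix $j$. Consider a procedure whose input depends only on the labels and on $(\mathbf u_i)_{i\ne j}$, and which calls the oracle at no more than $2M$ points. Let $V$ be the span of their images under $\psi$. Then, over the random instance,*

$$\Pr[\|P_V\psi_j\|>\eta]\le21\xi/s.$$

*Proof.* Let $j\in I_a$, and let $A^-$ be $A$ with the term $y_j\psi_j$ removed from $\mathbf f_a$. A run on $A^-$ is independent of $\mathbf u_j$. For that run, (6) and Markov's inequality bound the probability in question by $2M/(D\eta^2)$.

Now condition on all points and labels. We have

$$A-A^-=2(\mathbf a\psi_j^\top+\psi_j\mathbf a^\top),\qquad \mathbf a=\tfrac12y_j\big(\mathbf f_a-\tfrac12y_j\psi_j\big),\qquad\|\mathbf a\|\le s/2.$$

Abort the procedure just before any call that would make $\|P_V\psi_j\|$ exceed $\eta$. The event in the lemma is exactly the event of aborting. Apply Lemma 9 with $\mathbf b=\psi_j$, $\eta_1=\eta$, $\eta_2=0$, an empty second phase, and $W+A_0=(A+A^-)/2$. Averaging over points and labels, the probability of aborting on $A$ is at most

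$$\frac{4M}{D\eta^2}+16Rs^2\eta^2+4e^{-R/32}\le\frac{17Rs}{\sqrt D}+\frac{4\xi}s\le\frac{21\xi}s.\qquad\square$$

### A.4. Proof of Theorem 4

Draw the indices of the training points, the public points and the test point uniformly, and independently of the instance. Let $t$ be the test index and $I_a$ its group.

Call the indices *typical* if $t$ is not a training index and $I_a$ contains no public index. They are atypical with probability at most $n/s+m/q\le0.05$.

Fix typical indices. Let $V_1$ and $V_2$ be the spans of the images under $\psi$ of the learner's and the user's oracle points. Put $\mathbf f=\mathbf f_a-y_t\psi_t$.

*The learner misses the test point.* Its input does not involve $\mathbf u_t$. By Lemma 11,

$$\Pr[\|P_{V_1}\psi_t\|>\eta]\le21\xi/s. \tag{8}$$

*The user misses the rest of the group.* Let $j\in I_a\setminus\{t\}$ occur $n_j$ times among the training indices. Replace these $n_j$ examples by $(\mathbf 0,1)$. The index $j$ is neither public nor the test index, so Lemma 11 applies to the modified run of learner and user together.

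For each fixed instance in $\mathcal L$, the space $V_2$ is a post-processing of $h$. Applying Definition 1 a total of $n_j$ times, and then averaging over instances, gives

$$\Pr[\mathcal L\text{ and }\|P_{V_2}\psi_j\|>\eta]\le e^{n_j}\,(21\xi/s+n_j\delta). \tag{9}$$

Call a run *exceptional* if $\|P_{V_1}\psi_t\|>\eta$ or $\|P_{V_2}\mathbf f\|>s\eta$. The second condition implies $\|P_{V_2}\psi_j\|>\eta$ for some $j\in I_a\setminus\{t\}$.

Over the choice of indices, $n_j$ is binomial with parameters $n$ and $1/s$, where $s\ge100n$. Hence $\mathbb E e^{n_j}\le2$ and $\mathbb E\,n_je^{n_j}\le3n/s$. Sum the right side of (9) over all $j\le s$, average over the indices, and add (8). This gives

$$\Pr[\mathcal L,\ \text{typical},\ \text{exceptional}]\le63\xi+3n\delta\le0.011.$$

*The label is hidden.* Fix typical indices, all points, and all labels except $y_t$. The inputs of the learner and the test point do not depend on $y_t$. For a fixed matrix $A_0$,

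$$A=W+A_0+y_t(\mathbf f\psi_t^\top+\psi_t\mathbf f^\top).$$

Treat the learner and the user as the two phases of an experiment, and abort just before the run would become exceptional. Lemma 9 applies with $\mathbf a=\mathbf f$, $\mathbf b=\psi_t$, $\eta_1=\eta$ and $\eta_2=s\eta$. Since $\|\mathbf f\|\le s$,

$$\kappa\le64Rs^2\eta^2+e^{-R/32}\le65\xi.$$

The sign $y_t$ is uniform. So the probability that the run is not exceptional and $y_t\hat y>0$ is at most $\frac12+\frac12\sqrt{130\xi}\le0.506$.

Together with Lemma 10, these bounds give

$$\Pr[\mathcal L\text{ and }y_t\hat y\le0]\ge1-6\xi-0.05-0.011-0.506>2/5.$$

Hence some instance in $\mathcal L$ has error at least $2/5$. No step required the public labels to be withheld. □

## B. Non-interactive Model

### B.1. Estimating Without Evaluating

**Lemma 12.** *Fix a set $\mathcal V$ of at most $|\mathcal S|+2$ vectors of norm at most one. With probability at least $1-\delta/2$ over the landmarks and probes,*

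$$|\mathrm{Est}(\mathbf v,\mathbf x)-\langle\mathbf v,\phi'(\mathbf x)\rangle|\le\Delta\qquad\text{for all }\mathbf v\in\mathcal V,\ \mathbf x\in\mathcal S.$$

*Proof.* Let $\Sigma=\mathbb E_\mu\phi\phi^\top$, and let $\widehat\Sigma$ be its empirical version on the landmarks. Put $\zeta=16/M_0\le1$. Apply F4 to the matrices

$$\frac1{HM_0}(\Sigma+\zeta I)^{-1/2}\big(\phi(\omega)\phi(\omega)^\top+\zeta I\big)(\Sigma+\zeta I)^{-1/2},$$

one for each landmark $\omega$. Their norms are at most $2/(\zeta HM_0)=1/(8H)$. So, except with probability $Ne^{-H}\le\delta/8$,

$$\widehat\Sigma+\zeta I\succeq\tfrac12(\Sigma+\zeta I).$$

Assume this holds. For $\|\mathbf v\|\le1$, the vector $\mathbf v'=(I-\Pi)\mathbf v$ satisfies $\widehat\Sigma\mathbf v'=0$, and therefore $\mathbf v'^\top\Sigma\mathbf v'\le\zeta$. In other words, the polynomial $p=\langle\mathbf v,\phi'(\cdot)\rangle$ has $\mathbb E_\mu p^2\le\zeta$.

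By (3), each block average has mean $p(\mathbf x)$. By Cauchy–Schwarz and F2, its variance is at most

$$\frac{\|Z_{\mathbf x}\|_4^2\,\|p\|_4^2}{M_0}\le\frac{9^k\cdot2N\cdot16}{M_0^2}\le\frac{\Delta^2}4.$$

So each block is within $\Delta$ of $p(\mathbf x)$ with probability at least $3/4$. By Hoeffding's inequality, the median fails with probability at most $e^{-H}$. There are at most $2(5k^2)^{2d}$ pairs $(\mathbf v,\mathbf x)$, so the union bound adds at most $\delta/4$. □

### B.2. Privacy Guarantee

*Proof of Theorem 7.* Fix neighbors $\mathcal G,\mathcal G'$. Their solutions to (1) are within $2/(\lambda n)\le\Delta$ of each other. Apply Lemma 12 to these two vectors, and condition on landmarks and probes for which its conclusion holds.

Given the earlier selections, $\widehat F_t$ depends on the data only through $\mathrm{Est}(\mathbf w^*,\cdot)$. On $\mathcal S$, this function differs by at most $3\Delta$ between the two datasets. So each selection has likelihood ratio within $e^{\pm\epsilon_0}$, where $\epsilon_0=6H\Delta/\alpha$.

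Using $B\le2/\alpha^2$, we may apply F5 with

$$\rho=\frac{B\epsilon_0^2}2+\frac{H\Delta^2}{2\alpha^2}\le\frac{0.1\,\epsilon^2}{\ln(2/\delta)}.$$

The conditional output laws thus satisfy the privacy inequality with parameters $(\epsilon,\delta/2)$. The landmarks and probes do not depend on the data, and they are bad for this pair with probability at most $\delta/2$. Averaging over them completes the proof. □

### B.3. Utility Guarantee

*Proof of Theorem 8.* Put $\mathbf v=(I-\Pi)\mathbf w^*$ and $F_t(\mathbf x)=\langle\mathbf v-\mathbf w_t,\phi'(\mathbf x)\rangle$. Apply Lemma 12 with $\mathcal V=\{\mathbf w^*\}\cup\phi(\mathcal S)$. Except with probability $\delta/2$, for every $t$,

$$\max_{\mathcal S}|\widehat F_t-F_t|\le(1+\sqrt B)\Delta\le\alpha.$$

In each round, the selected score $b_t\widehat F_t(\mathbf z_t)$ falls more than $\alpha$ below the maximum with probability at most $2|\mathcal S|e^{-H}$. So, except with a further probability $\delta/4$, for every $t$,

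$$\max_{\mathcal S}|F_t|\le b_tF_t(\mathbf z_t)+3\alpha. \tag{10}$$

The update satisfies

$$\|\mathbf v-\mathbf w_{t+1}\|^2\le\|\mathbf v-\mathbf w_t\|^2-2B^{-1/2}\,b_tF_t(\mathbf z_t)+B^{-1}.$$

Summing over $t$ and using $\|\mathbf v\|\le1$ gives $\frac1B\sum_tb_tF_t(\mathbf z_t)\le B^{-1/2}\le\alpha$. By (10), $|\frac1B\sum_tF_t|\le4\alpha$ on $\mathcal S$.

Except with a further probability $\delta/4$, we also have $|\langle\mathbf g,\phi(\mathbf x)\rangle|\le\sqrt{2H}$ on $\mathcal S$. Now

$$\langle\widehat{\mathbf w}-\mathbf w^*,\phi(\mathbf x)\rangle=\alpha H^{-1/2}\langle\mathbf g,\phi(\mathbf x)\rangle-\frac1B\sum_tF_t(\mathbf x).$$

This polynomial is at most $6\alpha$ in absolute value on $\mathcal S$. By F1, it is at most $12\alpha$ on $\mathcal X$.

Every inner product the learner needs is determined by the Gram matrix of the training points, landmarks, probes and selected points. These number at most $n+(9H+1)M_0+B$. The user needs only the landmarks, the selected points and the test point. □

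## C. Proofs of the Consequences

Let $\mathcal P$ have margin $\gamma$, and take $\ell(u;y)=\max(0,\gamma-yu)$ and $\lambda=\gamma/20$. Comparing with the separating unit vector shows that $\mathbf w^*$ has empirical loss at most $\lambda/2$. Replacing one example changes its loss at any point by at most $2/(\lambda n)$. The usual exchange argument therefore gives

$$\mathbb E\,\ell(\langle\mathbf w^*,\phi(\mathbf z)\rangle;y)\le\frac\gamma{40}+\frac{40}{\gamma n}. \tag{11}$$

*Proof of Corollary 5.* By Theorem 4, the scheme has expected loss at least $0.4\gamma$. The right side of (11) is at most $0.1\gamma$. □

*Proof of Corollary 6.* Take $k=d^2$. By F1, all feature maps of kernels in $\mathcal K_{d,k}$ are $d^4$-Lipschitz. Also $D\ge(k/d')^{d'-1}=d^{\Omega(d)}$. Apply Theorem 4. □

*Proof of Theorem 3.* We have $N\ge(d/k)^k$. So $k\to\infty$ and $k=o(d)$ imply that both $2^k$ and $d$ are $N^{o(1)}$. The bounds $(d'/k)^k\le D\le2N$ and $N\le(2ed/k)^k$ then give $D=N^{1\pm o(1)}$. Under the hypothesis of (a), $n+m\le d^{O(1)}$, and Theorem 4 gives $M^*\ge N^{1/2-o(1)}$.

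For the upper bounds, (11) and Markov's inequality give

$$\Pr[y\langle\mathbf w^*,\phi(\mathbf z)\rangle\le\gamma/2]\le1/20+o(1). \tag{12}$$

For (a), run Algorithm 1 with $\alpha=\gamma/24$. Here $2/(\lambda\Delta)=O(\gamma^{-3}d\ln^{3/2}d)$, which is at most $n$ for large $d$. So the algorithm is private by Theorem 7. By Theorem 8 and (12), its error is at most $1/20+o(1)$ and its budget is $N^{1/2+o(1)}$.

For (b), run Algorithm 2 of Jain & Thakurta (2013) on $T=\lceil C\gamma^{-2}\rceil$ public points. Use the unit ball as its constraint set, and take the minimizer that lies in the span of the public features. This is private by their Theorem 4. Their Appendix B.2 shows that, with probability $0.99$,

$$\mathbb E_{\mathbf z}|\langle\widehat{\mathbf w}-\mathbf w^*,\phi(\mathbf z)\rangle|=O\Big(\frac1{\sqrt T}+\frac{\sqrt{T\ln(1/\delta)}\,\ln T}{\lambda n\epsilon}\Big).$$

For large $C$ and $d$, this is at most $\gamma/100$. By Markov's inequality and (12), the error is below $1/5$. The budget is $n+T\le2n$. □
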